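# SPARSITY TARGETS CAN BE HARD TO HIT: THE COMPLEXITY OF ADAPTIVE REGULARIZATION FOR MIRROR DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive regularization steers a model with $d$ weights towards $k$ non-zero weights by changing an $\ell_1$ threshold during training. Whenever the resulting mirror descent iterates settle, they are approximately stationary for the loss plus some multiple of the $\ell_1$ norm. We determine the cost of finding such a point with the prescribed sparsity. For 1-smooth losses whose gradient points outward outside the unit ball, a solution always exists, and any fixed multiple can be handled in $O(\varepsilon^{-2})$ gradient steps. Nevertheless, for all sufficiently large $k\le d/3$, the worst-case cost at a small constant accuracy is $(d/k)^{\Theta(k)}$ gradient evaluations, even if the target may be missed by a factor of two. For explicitly given indefinite quadratics on a box, the problem is PPAD-complete. With one threshold per layer, exact targets and arbitrarily many layers, it is PPAD-complete even for least squares with a design arbitrarily close to the identity. In contrast, if there is one threshold and the negative curvature of a loss in the first class is at most $\varepsilon/8$, a single sparse run of $O(\varepsilon^{-2}\log(2k/\varepsilon))$ steps suffices. This curvature condition is sharp up to a constant factor.

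## 1 INTRODUCTION

### 1.1 BACKGROUND

Sparse optimization produces models with few active weights by means of a regularizer. The regularizer can be added to the objective, as in the Lasso (Tibshirani, 1996). It can also define the geometry of mirror descent (MD), as in the linearized Bregman (LinBreg) training of Bungert et al. (2022). In both cases the user chooses a threshold $\lambda$, although the quantity of practical interest is the number of non-zero weights.

Several methods therefore choose $\lambda$ by feedback. Kim et al. (2016) adjust one $\ell_1$ coefficient per layer, and Shen et al. (2024) search over the coefficient. Aloradi et al. (2026) adapt the threshold of LinBreg. Our starting point is *Sparsity Without Sweeps* (Anonymous, 2027), which proposes an order-statistic rule (TopK) and a rule based on the sparsity gap (SGap). Its convergence theorem covers nonconvex losses, but treats the thresholds as a given convergent sequence. The analysis of the feedback loop is left open.

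### 1.2 COMPLEXITY OF SPARSITY CONTROL

We ask whether *any* feedback rule can both reach the target and settle in reasonable time.

Known hardness results for sparse regression concern the quality of the fit (Natarajan, 1995; Lin et al., 2026) or the validation loss of a tuned Lasso (Sharma, 2026). We impose no requirement on the loss value. Mairal & Yu (2012) show that the Lasso path can have exponentially many pieces, but this does not prevent bisection in $\lambda$. Cotter et al. (2019) control a non-smooth statistic through a surrogate penalty. For nonconvex losses they return a mixture of models.

Our problem always has a solution, so the relevant class is PPAD (Papadimitriou, 1994), which captures the computation of Brouwer fixed points. The closest techniques come from this area. Hirsch et al. (1989) hide a long path in a continuous map, and Rubinstein (2016) uses codes to obtain hardness at constant Euclidean accuracy. Fearnley et al. (2024) simulate circuits and their gradients by quadratic programs. They show that KKT points are CLS-hard at exponentially small accuracy. For min-max problems on a box, Bernasconi et al. (2026a) prove a $2^{d^{\Omega(1)}}$ query bound at inverse polynomial accuracy. Bernasconi et al. (2026b) and Anagnostides et al. (2026) prove PPAD-hardness for quadratic min-max objectives.

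In sparsity control, a reduction is free to choose only the loss. The parameter acts solely through the $\ell_1$ norm, and the controlled quantity is the number of non-zeros.

### 1.3 CONTRIBUTIONS

(I) For normalized smooth losses, one threshold and large $k\le d/3$, we show that sparsity control at a small constant accuracy takes $(d/k)^{\Theta(k)}$ gradient evaluations (Theorem 1). Up to the constant in the exponent, this is the cost of trying every support. Consequently, no feedback rule for LinBreg has a polynomial settling time under the assumptions that Anonymous (2027) places on the loss (Corollary 1).

(II) We prove PPAD-completeness for two explicit classes. The first is indefinite quadratics on a box, with one threshold (Theorem 2). The second is almost perfectly conditioned least squares, with many layers and an exact target in each (Theorem 3).

(III) For one threshold, we determine up to a constant factor how much negative curvature can be tolerated at accuracy $\varepsilon$. Below this level, one run with sparse iterates is enough (Theorem 4).

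## 2 SPARSITY CONTROL AS A SEARCH PROBLEM

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be a differentiable loss. We call it $\beta$-smooth if $\nabla\mathcal L$ is $\beta$-Lipschitz. We write $|\theta|_0$ for the number of non-zero entries, and $S_\lambda(p)_i=\operatorname{sign}(p_i)\max\{|p_i|-\lambda_i,0\}$ for soft thresholding.

The coordinates are partitioned into *layers*. Thresholds are non-negative and constant on each layer. Layer $j$ has a target $k_j\ge1$ that is smaller than its size. Unless stated otherwise, there is one layer with target $k$. All proofs are in Appendix A.

### 2.1 ADAPTIVE LINEARIZED BREGMAN ITERATIONS

Adaptive LinBreg with step size $\tau>0$ reads
$$p^{(t+1)}=p^{(t)}-\tau\nabla\mathcal L(\theta^{(t)}),\qquad \theta^{(t+1)}=S_{\lambda^{(t+1)}}(p^{(t+1)}).\tag{1}$$
At an adaptation step, TopK takes $\lambda^{(t+1)}$ to be the $(k+1)$-th largest magnitude in $p^{(t+1)}$.

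**Definition 1.** Let $X$ be $\mathbb R^d$ or a box $\prod_i[-B_i,B_i]$ with $B_i>0$, and let $N_X$ be its normal cone. A point $\theta\in X$ is *$\varepsilon$-stationary* if
$$|\nabla\mathcal L(\theta)+\mu\odot\xi+\mathsf n|_2\le\varepsilon\tag{2}$$
for some $\xi\in\partial|\theta|_1$, some $\mathsf n\in N_X(\theta)$, and some $\mu\ge0$ that is constant on each layer. *Sparsity control* is the problem of finding an $\varepsilon$-stationary point with $k_j$ non-zero entries in each layer $j$.

The default domain is $X=\mathbb R^d$, where $\mathsf n=0$. The multiplier $\mu$ is free and saddle points are accepted, which only strengthens a lower bound. Although (1) contains no explicit penalty, it cannot settle without producing such a point.

**Lemma 1.** *Let $\mathcal L$ be 1-smooth. For any thresholds in (1) and any $T\ge1$, the iterate $\theta^{(T)}$ is $\mathsf D_T$-stationary with $\mu=\lambda^{(T)}/(\tau T)$, where*
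$$\mathsf D_T=\frac{|\theta^{(T)}-p^{(0)}|_2}{\tau T}+\frac1T\sum_{t<T}|\theta^{(T)}-\theta^{(t)}|_2 .$$

If the iterates converge, then $\mathsf D_T\to0$. Bounded thresholds, as in the analysis of Anonymous (2027), give the special case $\mu\to0$.

**Proposition 1.** *Let $\mathcal L$ be $\beta$-smooth. Suppose that $X$ is a box, or that $X=\mathbb R^d$ and $\langle\nabla\mathcal L(\theta),\theta\rangle\ge0$ on some sphere $|\theta|_2=R>0$. Then sparsity control has a solution for all layers, all targets and all $\varepsilon>0$.*

### 2.2 QUERY COMPLEXITY

Let $\mathcal F$ be the class of 1-smooth losses with $\langle\nabla\mathcal L(\theta),\theta\rangle\ge0$ whenever $|\theta|_2\ge1$. After rescaling, it contains every smooth Lipschitz loss with weight decay. An oracle call returns $\mathcal L$ and $\nabla\mathcal L$ at any chosen point, sparse or dense.

Every $\mathcal L\in\mathcal F$ has a minimizer in the unit ball, so $\mathcal L(0)-\min\mathcal L\le1/2$. For any *fixed* $\mu$, proximal gradient descent therefore satisfies (2) within $\lceil4/\varepsilon^2\rceil$ steps.

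**Theorem 1.** *There are absolute constants $\varepsilon_0,c,k_0>0$ such that the following holds for $k_0\le k\le d/3$.*

*(a) For every randomized algorithm with at most $(d/k)^{ck}$ oracle calls, there is an $\mathcal L\in\mathcal F$ on which, with probability at least $7/8$, it fails to return an $\varepsilon_0$-stationary point with*
$$k/2\le|\theta|_0\le2k.\tag{3}$$
*The loss can be taken non-negative and semi-algebraic, with bounded sublevel sets.*

*(b) For $0<\varepsilon\le1$, sparsity control on $\mathcal F$ with exactly $k$ non-zeros can be solved with $\binom dk(18/\varepsilon)^k$ calls.*

The losses in (a) meet all assumptions on the loss in the convergence theorem of Anonymous (2027). Condition (3) is weaker than the 0.5% tolerance used there for sparsity rates from 90% to 99%.

**Corollary 1.** *Let $k_0\le k\le d/3$. Fix $\tau$, an initialization, and any rule that chooses the thresholds in (1) from past oracle answers and random bits. For some loss as in Theorem 1(a), the following holds with probability at least $7/8$. For all $1\le T\le(d/k)^{ck}$, if $\theta^{(T)}$ satisfies (3) or results from a TopK adaptation step, then $\mathsf D_T\ge\varepsilon_0$.*

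The proof uses the mismatch between the $\ell_1$ norm and the number of non-zeros. One block of weights responds to the penalty and thereby measures $\mu$. A second block has tiny entries but dominates the count. The remaining weights switch the second block on or off. A stationary point with an intermediate count occurs only at the end of a hidden path through $(d/k)^{\Omega(k)}$ supports.

### 2.3 EXPLICIT LOSSES

The difficulty remains when the loss is given by a short formula. All inputs below are rational.

**Theorem 2.** *Sparsity control with one layer is PPAD-complete for losses $\frac12\langle\theta,H\theta\rangle+\langle f,\theta\rangle$ on a box, where $H$ is symmetric and possibly indefinite. It remains PPAD-hard if only (3) is required and the coefficients, the box bounds and $1/\varepsilon$ are bounded by a polynomial in $d$.*

On these polynomially bounded instances, each fixed $\mu$ can be handled in polynomial time. If every layer has its own threshold, nonconvexity is not needed at all.

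**Theorem 3.** *Fix $\delta\in(0,1)$. Sparsity control, with the layers and their exact targets given in the input, is PPAD-complete for losses $\frac12|A\theta-y|_2^2$ with $A$ square and $\|A-I\|_2\le\delta$. Hardness holds for $\varepsilon=1/60$ and $|y|_\infty\le40$.*

### 2.4 WHEN A SINGLE RUN SUFFICES

We call $\mathcal L$ *$\rho$-weakly convex* if $\mathcal L+\frac\rho2|\cdot|_2^2$ is convex. Algorithm 1 is a proximal homotopy in the spirit of Xiao & Zhang (2013), stopped when it reaches the target.

> **Algorithm 1: Annealed threshold**
>
> **Initialize:** $\nu=\varepsilon/8$, $F=\mathcal L+\nu|\cdot|_2^2$, $\theta^{(0)}=0$.
>
> **For** $t=0,1,2,\dots$
> 1. Set $\mu_t=(1-\nu^2/3)^t$ and $\theta^{(t+1)}=S_{\mu_t/2}\big(\theta^{(t)}-\frac12\nabla F(\theta^{(t)})\big)$.
> 2. If $|\theta^{(t+1)}|_0\ge k$, keep its $k$ entries of largest magnitude and return the result.
> 3. If $\mu_t\le\nu/\sqrt k$, set $k-|\theta^{(t+1)}|_0$ of its zero entries to $\nu/\sqrt k$ and return the result.

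**Theorem 4.** *Consider one layer and the $\rho$-weakly convex losses in $\mathcal F$, with $0\le\rho\le1$ and $0<\varepsilon\le1$.*

*(a) If $\rho\le\varepsilon/8$, Algorithm 1 returns an $\varepsilon$-stationary point with exactly $k$ non-zeros. It makes $O(\varepsilon^{-2}\log(2k/\varepsilon))$ oracle calls, all at points with fewer than $k$ non-zeros.*

*(b) If $\rho\ge\varepsilon/\varepsilon_0$ and $k_0\le k\le d/3$, the lower bound of Theorem 1(a) holds for this class at accuracy $\varepsilon$.*

## 3 CONCLUSIONS

Choosing a threshold to reach a sparsity target can be exponentially harder than training with any fixed penalty. Smoothness and semi-algebraicity alone therefore cannot yield a polynomial bound for the closed loop. Near-convexity suffices for a global threshold. For layer-wise thresholds, even almost perfect conditioning does not suffice, unless all PPAD problems can be solved in polynomial time.

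These are worst-case results. The constant $\varepsilon_0$ is very small, and the hard losses are not claimed to come from standard architectures. The results concern the stationarity notion (2). They do not apply to fixed points of hard thresholding, and they do not exclude accurate models whose iterates keep moving.

## APPENDIX

## A THEORY AND PROOFS

### A.1 PROOFS OF LEMMA 1 AND PROPOSITION 1

*Proof of Lemma 1.* For some $\xi\in\partial|\theta^{(T)}|_1$ we have
$$\theta^{(T)}+\lambda^{(T)}\odot\xi=p^{(T)}=p^{(0)}-\tau\sum_{t<T}\nabla\mathcal L(\theta^{(t)}).$$
Divide by $\tau T$ and compare each gradient with $\nabla\mathcal L(\theta^{(T)})$. □

**Filling ties.** Suppose that (2) holds, that layer $j$ has at most $k_j$ non-zeros, and that $|\xi_i|=1$ for at least $k_j$ of its indices. Move suitable zero entries slightly in the direction $\xi_i$, so that the count becomes $k_j$. Both $\xi$ and $\mathsf n$ remain admissible, and the error in (2) grows arbitrarily little.

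This always applies after TopK thresholding. If the threshold is positive, the $k_j+1$ largest magnitudes have $|\xi_i|=1$. If it is zero, $\xi$ can be chosen freely off the support.

*Proof of Proposition 1.* Let $S$ be TopK soft thresholding in each layer. It is Lipschitz because order statistics are. Let $\Pi$ project onto the box, or onto the ball of radius $R$. By Brouwer's theorem, $\mathcal T(\theta)=\Pi S(\theta-\nabla\mathcal L(\theta))$ has a fixed point.

More generally, let $\theta'=\mathcal T(\theta)$ with $|\theta'-\theta|_2\le\eta$. Since $\Pi$ preserves signs,
$$\theta-\nabla\mathcal L(\theta)=\theta'+\mu\odot\xi+\mathsf n,$$
where $\xi\in\partial|\theta'|_1$ and $\mathsf n$ is normal to the box or ball at $\theta'$. Hence $|\nabla\mathcal L(\theta')+\mu\odot\xi+\mathsf n|_2\le(1+\beta)\eta$.

In the case of the ball, $\mathsf n\ne0$ implies $|\theta'|_2=R$. The inner product with $\theta'$ then gives $|\mathsf n|_2\le(1+\beta)\eta$, so dropping $\mathsf n$ at most doubles the error. Filling ties completes the proof. □

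Finding an $\eta$-approximate fixed point of an efficiently computable Lipschitz self-map of a box is in PPAD (Papadimitriou, 1994; Etessami & Yannakakis, 2010). The argument therefore also proves the membership claims in Theorems 2 and 3. For Theorem 3, take any $R>|y|_2/(1-\delta)$ and regard $\mathcal T$ as a map of $[-R,R]^d$. Rounding the output without changing signs is harmless.

### A.2 A HIDDEN PATH OF CRITICAL POINTS

Consider a finite directed graph without loops, with in-degrees and out-degrees at most one. A distinguished vertex $o$ has an outgoing edge and no incoming edge. An *end* is a vertex other than $o$ with exactly one incident edge.

Each vertex has a codeword $E_v\in\mathbb R^m$. For some $\Lambda,\ell\ge1$,
$$|E_v|_2\le\Lambda,\qquad|E_v|_0\le\ell,\qquad|E_u-E_v|_2\ge1\quad(u\ne v).$$
Storing an edge as a pair of codewords follows Hirsch et al. (1989) and Rubinstein (2016). We join consecutive pieces of the path by the standard cubic fold of Morse theory.

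Let $\sigma(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. In any dimension, put
$$\chi_a(w)=\sigma\big((4a^2-|w|_2^2)/(3a^2)\big).$$
Then $\chi_a(w)=1$ exactly when $|w|_2\le a$, and $\chi_a(w)>0$ exactly when $|w|_2<2a$. Set $r=1/10$, $\psi(z)=\sigma(z+1/2)$ and $\Phi(w)=\frac12|w|_2^2\chi_{2r}(w)$.

Our variables are $x=(y,z)$, with $y=(y',y'')\in\mathbb R^{2m}$ and $z\in\mathbb R$, and a parameter $s\in\mathbb R$. Define two families of *centers*. For a non-isolated vertex $v$, let $A_v=(E_v,E_v)$. For an edge $(u,v)$, let
$$B_{uv}(s)=\big(E_u+\sigma(-2s-1)(E_v-E_u),\;E_v+\sigma(2s-1)(E_u-E_v)\big).$$
This center equals $A_u$ for $s\ge1$ and $A_v$ for $s\le-1$. Its first half is $E_u$ for $s\ge-1/2$, and its second half is $E_v$ for $s\le1/2$. Hence, for each $s$, distinct centers of one family are at distance at least 1. Every center has at most $3\ell$ non-zeros.

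For $\varphi\in\{\Phi,\chi_r\}$, write
$$[\varphi](x,s)=\psi(z)\sum_v\varphi(y-A_v)+(1-\psi(z))\sum_{(u,v)}\varphi(y-B_{uv}(s)).\tag{4}$$
Both choices of $\varphi$ vanish for $|w|_2\ge2/5$, so the terms within each sum have disjoint supports. With $x_o=(A_o,1)$, define
$$\begin{aligned}
\alpha&=1-2\sigma(s-1)-2\sigma(-s-1)\big(1-\chi_{2r}(y-A_o)\big),\\
g_0&=\tfrac12|x-x_o|_2^2,\qquad g_1=\tfrac13z^3-\alpha z+[\Phi],\qquad h_1=\chi_r(z^2-\alpha)\,[\chi_r],\\
g&=g_0+\sigma(s+3)\chi_{3\Lambda}(x)(g_1-g_0),\qquad h=1-\sigma(s+4)(1-h_1).
\end{aligned}$$

**Lemma 2.** *(a) We have $0\le h\le1$, with $h=1$ for $s\le-4$ and $h=0$ for $s\ge2$. The functions $g-g_0$ and $h$, their gradients in $(x,s)$, and the Lipschitz constants of these gradients are bounded by an integer $C_0\ge2\Lambda$. It depends only on $\Lambda$, and does so polynomially.*

*(b) The values and gradients at $(x,s)$ are determined by the edges at the vertices $u$ with $|y'-E_u|_2<1/2$ or $|y''-E_u|_2<1/2$. There are at most two such vertices.*

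*(c) If $0<h(x,s)<1$, then at least one of the following holds:*

- *(i) $|\partial_zg|\ge1/30$;*
- *(ii) $\nabla_yg=y-Y$ for a center $Y$ with $|y-Y|_2\ge1/10$;*
- *(iii) $|y-A_v|_2<1/5$ for an end $v$.*

*Proof.* (a) We have $\alpha\in[-1,1]$, and $\alpha=-1$ for $s\ge2$. This gives the stated values of $h$. If $h_1>0$, then $|y|_2\le\sqrt2\Lambda+2r$ and $z^2\le1+2r$, so $|x|_2<3\Lambda$. It therefore suffices to bound the ingredients on $|x|_2\le6\Lambda$. By disjointness, each sum in (4) obeys the same bounds as a single term. The bounds then follow from a fixed number of applications of the product and chain rules.

(b) One half of every center is the codeword of the corresponding vertex, or of an endpoint of the corresponding edge. A term of (4) matters only within distance $2/5$ of its center.

(c) First let $s\le-3$. Then $g=g_0$ and $h_1<1$. If both $|y-A_o|_2\le r$ and $|z-1|\le1/30$ held, we would have $\alpha=1$, $\psi(z)=1$ and $|z^2-1|<r$. This would give $h_1=1$. So (i) or (ii) holds.

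Now let $s>-3$, so that $h=h_1$. Then $|z^2-\alpha|<2r$, the point $y$ is at distance less than $2r$ from a center, and $\chi_{3\Lambda}=1$ near $x$. Call the point *regular* if, near $x$ and for this fixed $s$, the value $\alpha$ is constant and
$$g=\tfrac13z^3-\alpha z+\tfrac12|y-Y|_2^2,\qquad h=\chi_r(z^2-\alpha)\chi_r(y-Y)$$
for a center $Y$. At a regular point, $h<1$ implies (i) or (ii).

*Case $|s|\le1$.* Here $\alpha=1$, so $|z|>1/2$. Thus $\psi$ is locally equal to 0 or to 1, and the point is regular.

*Case $|s|>1$.* Every center is now some $A_v$, so $|y-A_v|_2<2r$ for a non-isolated $v$. If $v$ is an end, (iii) holds.

Suppose that $v$ has two incident edges, or that $v=o$ and $s>1$. Then $A_v$ belongs to both families, so $\psi$ drops out of (4). Also, $\alpha$ is locally independent of $y$. This is clear for $s>1$, and for $v\ne o$ it follows from $|y-A_o|_2>4r$. The case $s<-2$ is impossible, since it gives $\alpha=-1$. So the point is regular.

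It remains to treat $v=o$ and $s<-1$. Locally $\alpha=1$, and the second sum in (4) vanishes because $o$ has no incoming edge. Thus $h>0$ forces $1/2<z<2$, and
$$h=\chi_r(z^2-1)\chi_r(y-A_o),\qquad\nabla_yg=y-A_o,\qquad\partial_zg=(z-1)\big(1+\sigma(s+3)z\big).$$
Since $h<1$, either $|y-A_o|_2>r$ or $|z-1|>r/3$. This gives (ii) or (i). □

### A.3 FROM THE PATH TO A LOSS

Set $\gamma=1/(5C_0)$, $\varepsilon_1=\gamma/200$, $K=5000C_0/\varepsilon_1$ and $M=\lfloor k/4\rfloor$. Assume that $k$ is so large that
$$9\sqrt{3\ell/M}\le\gamma/100.\tag{5}$$
Write $\theta=(x,a,b)$ with $a\in\mathbb R^M$ and $b\in\mathbb R^{9M}$. Let $e_a$ and $e_b$ be the unit vectors with equal positive entries in these two blocks. Put $s=3-\langle e_a,a\rangle$ and $\omega=\langle e_b,b\rangle$, and define
$$\begin{aligned}
\mathcal L(\theta)&=\tfrac\gamma2|x-x_o|_2^2+\tfrac12|a-9e_a|_2^2+\tfrac K2|b|_2^2+W(x,s,\omega),\\
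W(x,s,\omega)&=\gamma(g-g_0)(x,s)-30\,h(x,s)\,\omega\chi_1(\omega).
\end{aligned}\tag{6}$$
The domain $X$ is either the whole space or the box
$$|x_i|\le2C_0+2,\qquad|a_i|\le9/\sqrt M,\qquad|b_i|\le1/(3\sqrt M).\tag{7}$$

**Proposition 2.** *If $\theta$ is $\varepsilon_1$-stationary for (6) and $k/3\le|\theta|_0\le2k$, then $|y-A_v|_2<1/5$ for an end $v$.*

*Proof.* Let $\zeta=\mu\xi+\mathsf n$ be as in (2). If $\theta_i\ne0$, then $\zeta_i\operatorname{sign}(\theta_i)\ge\mu$. If $\theta_i=0$, then $|\zeta_i|\le\mu$.

*The block $b$.* The derivative of $\omega\chi_1(\omega)$ is at most 5 in magnitude. Pairing the $b$-component of (2) with $b$ gives $|b|_2\le151/K<1$. Hence $\chi_1=1$ near $\omega$, and
$$|Kb-30he_b+\zeta_b|_2\le\varepsilon_1.\tag{8}$$
Moreover, the last term of $W$ contributes at most $30C_0\cdot151/K\le\varepsilon_1$ to the gradient in $(x,a)$.

*The block $x$.* It follows that
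$$|\gamma\nabla_xg+\zeta_x|_2\le2\varepsilon_1.\tag{9}$$
Since $|x_o|_2\le C_0$, we obtain $|\gamma x+\zeta_x|_2\le2\varepsilon_1+2\gamma C_0\le1/2$. The sign property of $\zeta$ then gives
$$\mu^2|x|_0\le1/4,\qquad|x|_2<2C_0+2.\tag{10}$$
In particular, $\mathsf n_x=0$.

*The block $a$.* In the same way, $|a-9e_a+\zeta_a|_2\le2\varepsilon_1+\gamma C_0\le1/2$. Soft thresholding followed by projection onto the domain maps $a+\zeta_a$ to $a$. It maps $9e_a$ to $\max\{9-\mu\sqrt M,0\}e_a$. This map is non-expansive, so
$$\big|s-\min\{\mu\sqrt M-6,\,3\}\big|\le1/2.$$
By Lemma 2(a),
$$h>0\ \Rightarrow\ \mu<9/\sqrt M,\qquad\qquad h<1\ \Rightarrow\ \mu>1/\sqrt M.\tag{11}$$

*Case $h=1$.* The entries of $30e_b$ equal $10/\sqrt M$. By (11), each zero entry of $b$ contributes at least $1/M$ to the squared norm in (8). Hence $|\theta|_0\ge(9-\varepsilon_1^2)M>2k$, a contradiction.

*Case $h=0$.* Now (8) gives $\mu^2|b|_0\le\varepsilon_1^2$. By (10) and (11), $|\theta|_0\le M+(1/4+\varepsilon_1^2)M<k/3$, again a contradiction.

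*Case $0<h<1$.* By (5) and (11), $\mu\sqrt{3\ell}\le\gamma/100$. Alternative (i) of Lemma 2(c) and (9) would give $\gamma/30\le2\varepsilon_1+\mu\le\gamma/50$, which is false.

Under alternative (ii), the sparsity of $Y$ gives
$$\langle\xi_y,y-Y\rangle\ge|y|_1-|Y|_1\ge-\sqrt{3\ell}\,|y-Y|_2.$$
Pairing the $y$-component of (9) with $y-Y$ yields $\gamma/10\le2\varepsilon_1+\mu\sqrt{3\ell}\le\gamma/50$, which is also false. Only (iii) remains. □

The estimate in the last case involves the sparsity $\ell$ of the codewords and not their length $m$. This is what produces the factor $\log(d/k)$ in the exponent.

### A.4 PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1(a).* We take $\Lambda=1$, so that $C_0,\gamma,\varepsilon_1$ and $K$ are absolute constants.

*The code.* Let $\ell=\lfloor c_1k\rfloor$, where $c_1$ is an absolute constant small enough for (5). Let $m=\lfloor(d-10M-1)/2\rfloor$. If one coordinate is left over, append it to $y$ and give every center the entry 0 there. For large $k_0$ we have $m\ge d/16$. For small $c_1$, the integer $q=\lfloor m/\ell\rfloor$ is therefore at least $4d/k$.

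Greedily choose words in $\{1,\dots,q\}^\ell$ at pairwise Hamming distance at least $\ell/2$. Each choice excludes at most $2^\ell q^{\ell/2}$ words. We obtain
$$N\ge(\sqrt q/2)^\ell\ge(d/k)^{c_1k/4}$$
words. Replace each symbol by the corresponding standard basis vector of $\mathbb R^q$, divide by $\sqrt\ell$, and pad with zeros. The resulting codewords have norm 1, have $\ell$ non-zeros, and are at pairwise distance at least 1.

*Normalization.* The loss (6) is a positive definite quadratic plus a bounded function with bounded Lipschitz gradient. All the bounds are absolute. So there are absolute constants $\beta,R$ such that $\mathcal L$ is $\beta$-smooth and $\langle\nabla\mathcal L(\theta),\theta\rangle\ge0$ for $|\theta|_2\ge R$.

The function $\mathcal L(R\,\cdot)/(\beta R^2)$ therefore belongs to $\mathcal F$. It is semi-algebraic, has bounded sublevel sets, and becomes non-negative after adding a constant. With $\varepsilon_0=\varepsilon_1/(\beta R)$, its $\varepsilon_0$-stationary points correspond to the $\varepsilon_1$-stationary points of (6).

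*Counting queries.* Let the graph be a uniformly random Hamiltonian path on the $N$ codewords, starting at $o$. A *vertex query* reveals the edges at one vertex. By Lemma 2(b), two vertex queries simulate an oracle call. By Proposition 2, a successful output identifies the unique end, which we then query as well.

Suppose that $j$ vertex queries have missed the end. At most $2j$ edges are known, and they split the vertices into at least $N-2j$ path fragments. Given the answers, the fragments that do not contain $o$ appear in uniformly random order. The next query therefore hits the end with probability at most $1/(N-2j-1)$.

Thus $N/10$ vertex queries find the end with probability at most $1/8$. The same bound holds for the success of an algorithm with at most $N/20-1$ oracle calls. This number exceeds $(d/k)^{ck}$ for suitable $c$ and $k_0$. Averaging over the path gives a fixed hard loss. □

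*Proof of Theorem 1(b).* The proof of Proposition 1 gives an $\varepsilon/2$-stationary point with exactly $k$ non-zeros and norm at most 2. There are $2^k\binom dk$ sign patterns with $k$ non-zeros. For each, take an $\varepsilon/2$-net within the set of points that have this pattern and norm at most 2. At most $(9/\varepsilon)^k$ points are needed per pattern.

The set $\partial|\theta|_1$ depends only on the sign pattern, so some net point is $\varepsilon$-stationary. It can be recognized from its gradient. □

*Proof of Corollary 1.* Run (1) and stop at the first $T$ that violates the conclusion. This condition can be checked from the iterates. By Lemma 1, and after filling ties in the TopK case, we obtain an $\varepsilon_0$-stationary point satisfying (3). Theorem 1(a) applies to this algorithm. □

### A.5 PROOF OF THEOREM 2

We first show that quadratic programs can reproduce the gradients of shallow networks.

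A *network* of depth $D$ and size $N$ has at most $N$ inputs and gates, with the gates arranged in $D$ levels. Each gate applies a function $\varphi:\mathbb R\to\mathbb R$ to an affine combination of the inputs and of gates on lower levels. The output is a quadratic polynomial in the inputs plus a linear combination of the gates.

All coefficients, $|\varphi(0)|$, $|\varphi'(0)|$ and the Lipschitz constant of $\varphi'$ are at most $N$. The functions $\varphi$ and $\varphi'$ can be evaluated to inverse polynomial accuracy in polynomial time. For fixed $D$, on a cube of polynomial radius, the gate values, the gradient of the output and its Lipschitz constant are polynomially bounded.

**Lemma 3.** *Fix $D$. Given a network with output $W(u)$, a radius $R\ge1$ and $\eta\in(0,1)$, one can compute a quadratic polynomial $Q(u,w)$, with $w\in\mathcal B=[-1,1]^J$, and a number $\eta'>0$ such that*
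$$|u|_\infty\le R,\quad\operatorname{dist}\big(0,\nabla_wQ(u,w)+N_{\mathcal B}(w)\big)\le\eta'\quad\Longrightarrow\quad|\nabla_uQ(u,w)-\nabla W(u)|_2\le\eta.$$
*The running time, $J$, $1/\eta'$ and the coefficients of $Q$ are polynomial in $N$, $R$ and $1/\eta$.*

Simulating backpropagation by KKT conditions is due to Fearnley et al. (2024). The grid of clipped variables below is close to a gadget of Bernasconi et al. (2026b). The penalty in the induction step is the one from lifted Bregman training (Wang & Benning, 2023).

*Proof.* We use induction on $D$. Coefficients can be rounded at the end, since this changes gradients arbitrarily little on a bounded domain.

*Depth one.* It suffices to treat one term $\varphi(s)$ with $s$ affine in $u$, because different terms receive separate variables and their errors add. Write $\varphi'(s)=\Gamma s-f(s)$, where $\Gamma$ is a Lipschitz constant of $\varphi'$. Then $f$ is non-decreasing and $2\Gamma$-Lipschitz.

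Interpolate $f$ linearly on a grid of spacing $2\Delta$ that covers the range of $s$. The interpolant has error at most $4\Gamma\Delta$ and takes the form
$$c_0+\sum_{j\ge1}c_j\operatorname{clip}_{[-1,1]}\big((s-s_j)/\Delta\big),$$
where the $s_j$ are the midpoints of the grid cells and $c_j\ge0$ for $j\ge1$. Set
$$Q=\tfrac\Gamma2s^2-c_0s+\sum_{j\ge1}c_j\big(\tfrac\Delta2w_j^2-w_j(s-s_j)\big).$$
Approximate stationarity in $w_j$ gives $c_j\big|w_j-\operatorname{clip}_{[-1,1]}((s-s_j)/\Delta)\big|\le\eta'/\Delta$. Hence $|\partial_sQ-\varphi'(s)|\le4\Gamma\Delta+J\eta'/\Delta$. Choose first $\Delta$ and then $\eta'$ inverse polynomially small.

*Depth $D\ge2$.* Let $\varphi_j(s_j(u))$ be the gates on the first level. Extend each $\varphi_j$ affinely outside the range of $s_j$, so that $|\varphi_j'|\le\Gamma-1$ for a polynomially bounded $\Gamma$. Then $f_j(s)=\varphi_j(s)+\Gamma s$ satisfies $1\le f_j'\le2\Gamma$.

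Replace the $j$-th gate by $v_j-\Gamma s_j(u)$, where $v_j$ is a new input. This gives a network $W_1(u,v)$ of depth $D-1$, with $W(u)=W_1(u,(f_j(s_j))_j)$. Let $\Psi_j$ be an antiderivative of $f_j$. Its convex conjugate satisfies $(\Psi_j^*)'=f_j^{-1}$. For a large $P$, put
$$W_2(u,v)=W_1(u,v)+P\sum_j\big(\Psi_j(s_j)+\Psi_j^*(v_j)-s_jv_j\big).$$
This is again a network of depth $D-1$. Restrict $v$ to a cube of polynomial radius $R'\ge R$, where $R'$ exceeds all values $|f_j(s_j(u))|$ by at least 1.

Suppose that $v$ is stationary for $W_2(u,\cdot)$ on this cube, up to an error $\eta_1\le1$. We have
$$\partial_{v_j}W_2=\partial_{v_j}W_1+P\big(f_j^{-1}(v_j)-s_j\big).$$
At $v_j=\pm R'$, the last term has the sign of $v_j$ and magnitude at least $P/(2\Gamma)$. So $v$ is interior once $P$ is a large enough polynomial. Therefore
$$v_j=f_j\big(s_j-(\partial_{v_j}W_1-e_j)/P\big)\qquad\text{with }|e|_2\le\eta_1.$$

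In the following, $O(\cdot)$ hides polynomial factors that do not depend on $P$ or $\eta_1$. Since $f_j'$ is Lipschitz,
$$v_j=f_j(s_j)+O(1/P),\qquad P\big(f_j(s_j)-v_j\big)=f_j'(s_j)\,\partial_{v_j}W_1+O(\eta_1+1/P).$$
The chain rule now gives
$$\nabla_uW_2=\nabla_uW_1+P\sum_j\big(f_j(s_j)-v_j\big)\nabla s_j=\nabla W(u)+O(\eta_1+1/P).$$

Choose $P$ and $\eta_1\le\eta$ so that this error is at most $\eta/2$. Apply the induction hypothesis to $W_2$ with radius $R'$ and accuracy $\eta_1/2$. Finally, add $v/R'$ to the auxiliary variables and decrease $\eta'$ to at most $\eta_1/2$. □

*Proof of Theorem 2.* Membership was shown in Appendix A.1. For hardness we reduce from End-of-a-Line. Its input is a pair of circuits $\mathsf S,\mathsf P$ on $\{0,1\}^n$ with $\mathsf P(0)=0\ne\mathsf S(0)$. A solution is a $v$ with $\mathsf P(\mathsf S(v))\ne v$, or a $v\ne0$ with $\mathsf S(\mathsf P(v))\ne v$. The problem is PPAD-complete even for circuits of constant depth and unbounded fan-in (Rubinstein, 2016, Theorem 1.5).

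We may assume that $0$ is not a solution. Draw an edge $(u,v)$ when $u\ne v$, $\mathsf S(u)=v$ and $\mathsf P(v)=u$, and set $o=0$. Every end is a solution. Use the code $E_v=v$, with $\Lambda=\sqrt n$ and $\ell=n$. Then $C_0$, $1/\gamma$, $1/\varepsilon_1$ and $K$ are polynomial in $n$.

*The function $W$ in (6) is a network of constant depth and polynomial size.* Products can be expressed by squares, so only the sums in (4) need an argument. Put
$$\operatorname{rd}(y')_i=\sigma(10y_i'-9/2),\qquad\kappa(y')=\sigma\Big(1-\sum_i\chi_{1/20}(y_i'-1/2)\Big).$$
If $\kappa(y')\ne0$, then $\operatorname{rd}(y')\in\{0,1\}^n$. If $|y'-u|_2<2/5$ for some $u\in\{0,1\}^n$, then $\kappa(y')=1$ and $\operatorname{rd}(y')=u$.

Extend Boolean circuits to real inputs, using $1-w$ for NOT and $\sigma(\sum_iw_i)$ for OR. With $u=\operatorname{rd}(y')$, we obtain the exact identities
$$\sum_v\varphi(y-A_v)=\kappa(y')\,\mathbf 1[u\text{ is not isolated}]\,\varphi(y-A_u)$$
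and, for $s\ge-1/2$,
$$\sum_{(v,v')}\varphi(y-B_{vv'}(s))=\kappa(y')\,\mathbf 1[u\text{ has an outgoing edge}]\,\varphi\big(y-B_{u\,\mathsf S(u)}(s)\big).$$
For $s\le1/2$, the second sum has the symmetric expression in terms of $y''$ and $\mathsf P$. Combining the two expressions with weights $\psi(s)$ and $1-\psi(s)$ covers all $s$. The indicators have circuits of constant depth, which proves the claim.

*The quadratic instance.* On the box (7) we have $|s|\le12$ and $|\omega|\le1$. Thus neither $W$ nor the range of its inputs depends on $k$. Apply Lemma 3 with $\eta=\varepsilon_1/2$ and replace $W$ by $Q$ in (6). This gives a quadratic loss $\widehat{\mathcal L}(\theta,w)$ on the product of (7) and $\mathcal B$. Because $|a|_2\le9$ and $|b|_2\le1$ there, its gradient is bounded by a polynomial $G$ that does not depend on $k$.

Let $\varepsilon=\min\{\varepsilon_1,\eta'\}/2$. Choose $k$ to be four times a perfect square, so that all data are rational. Take it polynomially large, at least the size of the circuits, and such that
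$$(5)\text{ holds},\qquad J\le k/6,\qquad(G+1)\sqrt{2J/k}\le\eta'/2.$$

Let $(\theta,w)$ be $\varepsilon$-stationary for $\widehat{\mathcal L}$ with between $k/2$ and $2k$ non-zeros. Then $\mu\sqrt{k/2}\le|\mu\xi+\mathsf n|_2\le G+1$. The penalty therefore contributes at most $\mu\sqrt J\le\eta'/2$ to the $w$-component of (2), and the hypothesis of Lemma 3 holds.

It follows that $\theta$ is $\varepsilon_1$-stationary for (6) on the box (7), with $k/3\le|\theta|_0\le2k$. By Proposition 2, rounding $y'$ gives an end. □

### A.6 PROOF OF THEOREM 3

Membership was shown in Appendix A.1. For hardness we reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022). Each of its $n$ variables is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$. There are two types of gate:

- A NOR gate must output 1 if both inputs are 0, and must output 0 if some input is 1.
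- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Assign to the output of a NOR gate the affine form $2-4x_u-4x_v$ in its inputs. Assign to the two outputs of a PURIFY gate the forms $4x_u-1$ and $4x_u-2$. Collect these forms as $Vx+f$. The absolute row sums of $V$ are at most 8, and $|f|_\infty\le2$. If
$$|x-\operatorname{clip}_{[0,1]}(Vx+f)|_\infty\le1/20,\tag{12}$$
we obtain a solution by reading $x_j\le1/20$ as 0, $x_j\ge19/20$ as 1, and all other values as $\bot$.

Let $\varepsilon=1/60$, and take an integer $M\ge\max\{352n/\varepsilon,\,128n/\delta^2\}$. Layer $j$ consists of weights $a_j\in\mathbb R^M$ and $b_j\in\mathbb R^6$, and has target $M+3$. Define
$$x_j=2-\frac1M\sum_ia_{ji},\qquad r_j=20+(Vx+f)_j,\qquad\bar b_j=(20,20,21,21,r_j,r_j),$$
$$\mathcal L(\theta)=\tfrac12\sum_j\big(|a_j-22\cdot\mathbf 1|_2^2+|b_j-\bar b_j|_2^2\big).$$
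This equals $\frac12|A\theta-y|_2^2$ with $|y|_\infty\le38$ and
$$\|A-I\|_2=\sqrt{2/M}\,\|V\|_2\le\sqrt{128n/M}\le\delta.$$

Consider a solution with multipliers $\mu_j$. Stationarity in $b_j$ means that $b_j=S_{\mu_j}(\bar b_j+e_j)$ with $|e_j|_\infty\le\varepsilon$. If $\mu_j\ge21+\varepsilon$, the first four entries of $b_j$ vanish and the layer has at most $M+2$ non-zeros. Hence $\mu_j<21+\varepsilon$, and $|b_j-\bar b_j|_\infty\le22$ for every $j$.

The terms involving $b$ therefore contribute at most $2\cdot22\cdot8n/M\le\varepsilon$ to the derivative in each $a_{ji}$. So $a_{ji}=S_{\mu_j}(22+e_{ji}')$ with $|e_{ji}'|\le2\varepsilon$. All these entries are positive, and
$$|x_j-(\mu_j-20)|\le2\varepsilon.$$

Exactly three entries of $b_j$ must then be non-zero. Thus $\mu_j$ lies between the third and fourth largest magnitudes of $\bar b_j+e_j$. The entries of $\bar b_j$ come in equal pairs, so
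$$\big|\mu_j-\operatorname{median}(20,21,|r_j|)\big|\le\varepsilon.$$
It follows that $|x|_\infty\le2$, and hence $r_j>0$. The median therefore equals $20+\operatorname{clip}_{[0,1]}((Vx+f)_j)$. This proves (12), since $3\varepsilon=1/20$. □

### A.7 PROOF OF THEOREM 4

(a) The function $F$ is $\nu$-strongly convex and 2-smooth. Hence $U(\theta)=\theta-\frac12\nabla F(\theta)$ is $(1-\nu/2)$-Lipschitz. Since $\mathcal L$ has a minimizer in the unit ball, we have $|\nabla\mathcal L(0)|_2\le1$, and $|\nabla\mathcal L|_2\le2$ on that ball.

We show by induction that $\delta_t=|\theta^{(t+1)}-\theta^{(t)}|_2\le\nu$. For $t=0$ this holds because $\theta^{(1)}=0$. Assume it for some $t$, and write $U(\theta^{(t)})=\theta^{(t+1)}+\frac{\mu_t}2\xi$ with $\xi\in\partial|\theta^{(t+1)}|_1$. Then
$$|\nabla F(\theta^{(t+1)})+\mu_t\xi|_2=2|U(\theta^{(t)})-U(\theta^{(t+1)})|_2\le2\nu.\tag{13}$$

If $|\theta^{(t+1)}|_2>1$, pairing (13) with $\theta^{(t+1)}$ would give $2\nu|\theta^{(t+1)}|_2^2\le2\nu|\theta^{(t+1)}|_2$, which is impossible. So $|\theta^{(t+1)}|_2\le1$, and (13) yields
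$$|\nabla\mathcal L(\theta^{(t+1)})+\mu_t\xi|_2\le4\nu,\qquad|\mu_t\xi|_2\le3.\tag{14}$$

We also have $\theta^{(t+1)}=S_{\mu_{t+1}/2}\big(\theta^{(t+1)}+\frac{\mu_{t+1}}2\xi\big)$, and the argument equals $U(\theta^{(t)})-\frac{\nu^2}6\mu_t\xi$. Soft thresholding is non-expansive, so
$$\delta_{t+1}\le(1-\nu/2)\delta_t+\nu^2/2\le\nu.$$
This completes the induction.

Suppose that the algorithm stops in step 2. Since $\theta^{(t)}$ has fewer than $k$ non-zeros, the truncation moves $\theta^{(t+1)}$ by at most $\delta_t\le\nu$. The vector $\xi$ remains a subgradient. By (14), the output is $5\nu$-stationary.

Suppose instead that it stops in step 3. The point again moves by at most $\nu$. Setting $\xi_i=1$ at the new entries changes $\mu_t\xi$ by at most $2\mu_t\sqrt k\le2\nu$. The output is therefore $7\nu$-stationary.

In both cases the error is below $\varepsilon$ and the output has exactly $k$ non-zeros. The run takes at most $2+3\nu^{-2}\log(\sqrt k/\nu)$ steps. Every queried point has fewer than $k$ non-zeros.

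(b) Multiply the losses of Theorem 1(a) by $\rho$. They remain in $\mathcal F$ and become $\rho$-weakly convex. An $\varepsilon$-stationary point of a scaled loss is $(\varepsilon/\rho)$-stationary for the original loss, and $\varepsilon/\rho\le\varepsilon_0$. □
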